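# Nonparametric Prediction in Measurement Error Models Using the Response as a Second Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract**

When past and future values of a covariate are contaminated in the same way, the usual advice is to ignore the measurement error and predict by ordinary nonparametric regression. We show that this can lose a power of the sample size. Suppose that the past and future measurement errors have known ordinary smooth distributions, of orders $\alpha\ge1$ and $\beta$, and that the regression error is independent of the covariate, with an unknown ordinary smooth distribution of order $\gamma$. Suppose also that the covariate density and the regression curve have $k\ge\alpha+2$ and $k+1$ derivatives, and that the density and the slope of the curve are positive near the prediction point. Under regularity conditions, the response is then worth as much as a second measurement of the covariate with an error of order $\gamma+1$. In particular, the prediction curve can be estimated at the rate $n^{-1/2}$ when $\beta>\min(\alpha,\gamma+1)+\frac12$. For identically distributed past and future errors this reads $\alpha>\gamma+\frac32$. We give matching lower bounds under tail conditions on the errors, when $\max(\alpha-1,\gamma)>\frac12$. They also show that linear smoothers cannot achieve the improvement, and that it disappears if the regression error is normal or the curve is locally flat.

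**Some Key Words:** Deconvolution, Errors-in-variables, Linear smoother, Minimax rate, Parametric rates, Prediction, Regression error

**Short title:** The Response as a Second Measurement

## 1 Introduction

Let $(W_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(W,Y)$ satisfying
$$Y=g(X)+\epsilon,\qquad W=X+U,\tag{1.1}$$
where $X$, $U$ and $\epsilon$ are mutually independent. For a future individual we observe only $T=X+U^F$, where $U^F$ is independent of $(X,\epsilon)$, and we wish to estimate the predictor $\mu(t)=E(Y\mid T=t)$. The densities $f_U$ and $f_{U^F}$ are known. The curve $g$, the density $f_X$ and the distribution of $\epsilon$ are not.

Carroll, Delaigle and Hall (2009) found that $\mu$ can sometimes be estimated at the rate $n^{-1/2}$. If the characteristic functions of $U$ and $U^F$ decay like $|s|^{-\alpha}$ and $|s|^{-\beta}$, their condition is $\beta>\alpha+\frac12$. It excludes the most common situation, $f_{U^F}=f_U$. There $\mu$ is the regression of one observed variable on another, and it is generally held that nothing is gained by modelling the measurement error; see the introduction of that paper, and Carroll et al. (2006).

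We ask whether the parametric rate really requires a better instrument for the training sample. That sample always contains a variable which is missing for the future individual, namely the response. Where $g$ is increasing, $Y$ is a measurement of $X$, although on an unknown scale and with an error of unknown distribution.

We determine what this measurement is worth. Let the characteristic function of $\epsilon$ decay like $|s|^{-\gamma}$, let $f_X$ and $g$ have $k\ge\alpha+2$ and $k+1$ bounded derivatives, and let $f_X$ and $g'$ be positive near $t$. Under the regularity conditions of Section 4, the minimax rate for estimating $\mu(t)$ is
$$\begin{cases}n^{-1/2}&\text{if }\beta>a+\frac12,\\ (n^{-1}\log n)^{1/2}&\text{if }\beta=a+\frac12,\\ n^{-(k+\beta)/(2k+2a+1)}&\text{if }\beta<a+\frac12,\end{cases}\qquad\text{where } a=\min(\alpha,\gamma+1).\tag{1.2}$$
Estimators that are linear in the responses cannot do better than (1.2) with $a=\alpha$. For example, suppose that past and future errors are both averages of two independent Laplace variables, and that $\epsilon$ happens to be Laplace. Then $E(Y\mid W=t)$ can be estimated at the rate $n^{-1/2}$, but not by any kernel, local polynomial or spline smoother whose weights depend only on the $W_i$s. Knowing the distribution of $\epsilon$ would not improve (1.2).

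Parametric rates for prediction were first obtained by Delaigle, Hall and Müller (2007), with error-free training covariates. Mynbaev and Martins-Filho (2015) studied consistency and asymptotic normality in the setting of Carroll, Delaigle and Hall (2009), and Jiang and Ma (2024) treated prediction intervals. Rates of the form (1.2) with $a=\alpha$ are those of linear functionals in deconvolution; see Butucea and Comte (2009). Zhao, Liu and Wang (2026) estimate such functionals when the measurement error distribution is learned from external replicates. We know of no earlier result in which the rate for $\mu$ depends on the smoothness of the regression error.

Several of our ingredients have precedents. Schennach and Hu (2013) used the independence of $\epsilon$ and $X$ to identify model (1.1) without side information. In error-free regression, the same independence can give root-$n$ estimators of the response density (Escanciano and Jacho-Chávez, 2012; Støve and Tjøstheim, 2012). Sample splitting with a first-order bias correction is a classical device (Bickel and Ritov, 1988), and our truncation of an estimated characteristic function follows Neumann (1997).

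Section 2 introduces the estimator, and Section 3 deals with the unknown regression error. Section 4 gives upper and lower bounds. All proofs are in the Appendix.

## 2 Estimators

Write $u^{\rm Ft}(s)=\int e^{isx}u(x)\,dx$ and $\langle s\rangle=(1+s^2)^{1/2}$, and let $\phi$ be the characteristic function of $\epsilon$. For real $r$, let $H^r$ be the Sobolev space with norm given by
$$\|u\|_r^2=\frac1{2\pi}\int\langle s\rangle^{2r}|u^{\rm Ft}(s)|^2\,ds.$$
We predict at points $t$ of a compact interval $J$, which lies in the interior of a compact interval $I$. The constants $\alpha,\beta,\gamma,k$ and $C$ used below are those of the conditions in Section 4.1. For $a>0$, define
$$h_a=n^{-1/(2k+2a+1)},\qquad r_n(a)^2=n^{-1}\int_0^{1/h_a}\langle s\rangle^{2(a-\beta)}\,ds.\tag{2.1}$$
The order of $r_n(a)$ is given by the three cases in (1.2).

### 2.1 The deconvolution estimator

Put $\psi_t(x)=f_{U^F}(t-x)$. Then $\mu=\theta_1/\theta_0$, where
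$$\theta_j(t)=E\{g(X)^j\psi_t(X)\},\qquad j=0,1.$$
For a sufficiently smooth function $u$, define
$$Du(w)=\frac1{2\pi}\int e^{isw}\,\frac{u^{\rm Ft}(-s)}{f_U^{\rm Ft}(s)}\,ds,\qquad\text{so that}\qquad E\{Du(W)\mid X,Y\}=u(X).\tag{2.2}$$

Let $K$ be a kernel such that $K^{\rm Ft}$ is real, even and infinitely differentiable, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $K_h=h^{-1}K(\cdot/h)$ and $\psi_{t,h}=K_h*\psi_t$. In this notation the kernel estimator of Carroll, Delaigle and Hall (2009), with a ridge in the denominator, is
$$\tilde\mu(t)=\frac{\tilde\theta_1(t)}{\max\{\tilde\theta_0(t),C^{-1}\}},\qquad \tilde\theta_j(t)=\frac1n\sum_{i=1}^nY_i^j\,D\psi_{t,h}(W_i).\tag{2.3}$$
The variance of $\tilde\theta_j$ is governed by $\|\psi_{t,h}\|_\alpha^2$. When $f_{U^F}=f_U$ this diverges as $h\to0$, because of the singularity of $\psi_t$ at $t$.

### 2.2 Using the response as a measurement

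Let $\omega$ be an infinitely differentiable function with values in $[0,1]$, supported in the interior of $I$ and equal to 1 on a neighbourhood of $J$. Under our conditions $(1-\omega)\psi_t$ is smooth and causes no difficulty. It remains to estimate quantities of the form
$$A_j(\psi)=E\{\omega(X)g(X)^j\psi(X)\},\qquad j=0,1.$$

Split the sample into three parts of nearly equal size, and let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ denote averages over them. In Section 3 we construct an increasing bijection $\hat g$ of the real line from the first part, which estimates $g$ on $I$. From the first two parts we construct an estimator $\hat\Psi$ of $1/\phi$.

Put $F=\psi\circ\hat g^{-1}$ and $Z=g(X)$. Up to a term that is quadratic in $\hat g-g$,
$$\psi(X)=F\{\hat g(X)\}\approx F(Z)+F'(Z)\{\hat g(X)-Z\}.\tag{2.4}$$
On the right-hand side, the rough functions $F$ and $F'$ are evaluated at $Z$, for which we have the measurement $Y=Z+\epsilon$. Only a smooth function is evaluated at $X$.

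Let $\zeta$ be infinitely differentiable, compactly supported and equal to 1 on $[-C,C]$. Define $u_0=\omega$, $u_1=\omega\hat g$ and
$$B_{j0}(z)=\zeta(z)z^j\{F(z)-zF'(z)\},\qquad B_{j1}(z)=\zeta(z)z^jF'(z).$$
By (2.4), $A_j(\psi)$ is approximately $\sum_{l=0}^1E\{u_l(X)B_{jl}(Z)\}$. We deconvolve each factor with respect to its own error, and obtain
$$\hat A_j(\psi)=\sum_{l=0}^1\mathbb P_3\{Du_l(W)\,\hat DB_{jl}(Y)\},\qquad \hat DB(y)=\frac1{2\pi}\int e^{isy}B^{\rm Ft}(-s)\hat\Psi(s)\,ds.\tag{2.5}$$
Our estimator of $\mu$ is
$$\hat\mu(t)=\frac{\hat\theta_1(t)}{\max\{\hat\theta_0(t),C^{-1}\}},\qquad\hat\theta_j(t)=\hat A_j(\psi_{t,h})+\mathbb P_3\big[Y^jD\{(1-\omega)\psi_t\}(W)\big].\tag{2.6}$$

The derivative in (2.4) costs one order of smoothness, so $\hat\mu$ is useful when $\gamma+1<\alpha$. We write $\hat\mu_\gamma$ for $\hat\mu$ with $h=h_{\gamma+1}$ if $\gamma+1<\alpha$, and for $\tilde\mu$ with $h=h_\alpha$ otherwise.

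## 3 Unknown regression error distribution

### 3.1 A pilot estimator of the regression curve

Let $\hat p_j(x)=\mathbb P_1\{Y^jDK_{h_\alpha}(W-x)\}$ be the usual deconvolution kernel estimator of $p_j=g^jf_X$, as in Fan and Truong (1993). Let $\mathcal G$ be the set of functions $G$ on $I$ which satisfy $G'\ge C^{-1}$ and have continuous derivatives of orders $0,\dots,k+1$ bounded by $C$. Let $\mathcal G_n\subset\mathcal G$ be a finite $n^{-1}$-net in the supremum norm. We take $\hat g$ to minimize
$$\int_I(\hat p_1-G\hat p_0)^2\quad\text{over }G\in\mathcal G_n.$$

We extend $\hat g$ to the real line so that $\hat g'\ge(2C)^{-1}$ and its derivatives of orders $1,\dots,k+1$ are bounded by a nonrandom constant. To do so, continue $\hat g'$ over a short fixed distance by its Taylor polynomial of degree $k$ at each end of $I$, blending it smoothly into the constant 1.

### 3.2 Estimating the characteristic function

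Residuals are not available, because $X$ is not observed. However, by (2.2),
$$\hat N(s)=\mathbb P_2\{e^{isY}D(\omega e^{-is\hat g})(W)\}$$
has conditional mean $\phi(s)E[\omega(X)e^{-is(\hat g-g)(X)}]$, given $\hat g$. We divide by an estimate of the first-order expansion of the last factor. Put
$$\hat e_0=\max\Big\{\mathbb P_2D\omega(W),\ C^{-1}\!\int\omega\Big\},\qquad \hat e_1=\mathbb P_2\{D(\omega\hat g)(W)-YD\omega(W)\},$$
and define
$$\hat\phi(s)=\frac{\hat N(s)}{\hat e_0-is\hat e_1},\qquad \hat\Psi(s)=\frac{1\{|\hat\phi(s)|\ge(2C)^{-1}\langle s\rangle^{-\gamma}\}}{\hat\phi(s)},\tag{3.1}$$
with $0/0=0$. Since $\hat\Psi(-s)$ is the conjugate of $\hat\Psi(s)$, the estimator (2.6) is real.

### 3.3 Unknown order

If $\gamma$ is unknown, compute $\hat\phi$ from one half of the data and put
$$\hat\gamma=\max\Big[0,\ \frac{\log\{2C/|\hat\phi(s_n)|\}}{\log\langle s_n\rangle}\Big],\qquad s_n=n^{1/(4\alpha+4)}.\tag{3.2}$$
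Let $\hat\mu^*$ be the estimator $\hat\mu_{\hat\gamma}$ computed from the other half.

## 4 Theoretical properties

### 4.1 Asymptotic results

Throughout, $\alpha\ge1$, $\beta>0$, $\gamma\ge0$, $C>1$, and $k\ge\alpha+2$ is an integer. Of the measurement errors we assume that
$$\inf_s\langle s\rangle^{\alpha}|f_U^{\rm Ft}(s)|>0,\tag{4.1}$$
$$\sup_s\langle s\rangle^{\beta+j}\Big|\frac{d^j}{ds^j}f_{U^F}^{\rm Ft}(s)\Big|<\infty\quad\text{for each }j\ge0.\tag{4.2}$$
Let $\mathcal F_\gamma$ be the class of models (1.1) for which
$$\begin{gathered}f_X,\dots,f_X^{(k)}\text{ and }g,\dots,g^{(k+1)}\text{ are continuous and bounded in absolute value by }C,\\ f_X\ge C^{-1}\text{ on }I,\quad\text{and}\quad f_T\ge C^{-1}\text{ on }J;\end{gathered}\tag{4.3}$$
$$g'\ge C^{-1}\text{ on }I;\tag{4.4}$$
$$E\epsilon=0,\quad E\epsilon^4\le C,\quad\text{and }Y\text{ has a density bounded by }C;\tag{4.5}$$
$$|\phi(s)|\ge C^{-1}\langle s\rangle^{-\gamma}\quad\text{for all }s.\tag{4.6}$$

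Conditions (4.1) and (4.2) hold for Laplace and gamma errors and their convolutions. Condition (4.4) is local, so $g$ need not be monotone outside $I$. A curve that decreases on $I$ is handled by changing the sign of $Y$. The distribution of $\epsilon$ need not be symmetric.

**Theorem 4.1.** *Assume (4.1) and (4.2), and let $a=\min(\alpha,\gamma+1)$. There is a constant $C_1$, not depending on $n\ge3$ or $\gamma$, such that*
$$\sup_{\mathcal F_\gamma}\ \sup_{t\in J}\ E\{\hat\mu_\gamma(t)-\mu(t)\}^2\le C_1\,r_n(a)^2 .$$

In particular, the rate is $n^{-1/2}$ whenever $\beta>\gamma+\frac32$. The order $\alpha$ of the training error then enters only through the requirement $k\ge\alpha+2$. The key step is the bound
$$E\{\hat A_j(\psi)-A_j(\psi)\}^2\le\text{const.}\ n^{-1}\|\psi\|_{\gamma+1}^2,\tag{4.7}$$
valid when $\gamma+1<\alpha$. This is the bound that (2.2) would give if we had a further measurement of $X$, with a known error of order $\gamma+1$.

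The next result shows that $\gamma$ need not be known.

**Theorem 4.2.** *Assume (4.1)–(4.5), and let $t\in J$.*

*(i) If $C^{-1}\le\langle s\rangle^\gamma|\phi(s)|\le C$ for all $s$, then $\hat\mu^*(t)-\mu(t)=O_P\{r_n(a)\}$, where $a=\min(\alpha,\gamma+1)$.*

*(ii) If $|\phi(s)|\le C\langle s\rangle^{1-\alpha}$ for all large $s$, as is the case for normal $\epsilon$, then $\hat\mu^*(t)-\mu(t)=O_P\{r_n(\alpha)\}$.*

### 4.2 Optimal convergence rates

We say that a density $f$ has *regular tails* if it is bounded away from zero on bounded sets, is infinitely differentiable outside a bounded set, and satisfies
$$\sum_{|j|\ge j_0}\frac{\sup_{|u-j|\le1}|f^{(N)}(u)|^2}{\inf_{|u-j|\le L}f(u)}<\infty\tag{4.8}$$
for some $j_0$, all integers $N\ge0$ and all $L>0$. Examples are the normal densities, and the densities with characteristic function $(1+\sigma^2s^2)^{-\nu/2}$ for $\nu>0$. We call the latter symmetric gamma densities of order $\nu$. The case $\nu=2$ is the Laplace density.

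For the lower bounds we assume (4.2) and
$$\sup_s\langle s\rangle^\alpha|f_U^{\rm Ft}(s)|<\infty,\qquad \liminf_{|s|\to\infty}|s|^\beta|f_{U^F}^{\rm Ft}(s)|>0,\qquad f_U\text{ has regular tails}.\tag{4.9}$$
The bounds are local, and hold with the distribution of $\epsilon$ fixed and known. Fix $t\in J$ and a pair $(f_X,g)=(f_0,g_0)$, with predictor $\mu_0$, such that
$$\begin{gathered}(4.3)\text{ holds with a constant }C_0<C,\qquad g_0(t)\ne\mu_0(t),\\ f_0\text{ and }g_0\text{ are infinitely differentiable near }t.\end{gathered}\tag{4.10}$$

**Theorem 4.3.** *Assume (4.2), (4.9) and (4.10). In each of the two cases below there are a constant $c>0$ and pairs $(f_n,g_n)$, satisfying (4.3) for large $n$, such that*
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \max_{(f_X,g)\in\{(f_0,g_0),(f_n,g_n)\}}P\{|\check\mu(t)-\mu(t)|\ge c\,r_n(a)\}\ge\tfrac14,\tag{4.11}$$
*where the infimum is over all estimators.*

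*(i) Here $a=\min(\alpha,\gamma+1)$. We assume that $g_0'\ge C_0^{-1}$ on $I$, that $\epsilon$ has a density with regular tails, that $\sup_s\langle s\rangle^\gamma|\phi(s)|<\infty$, and that $\max(\alpha-1,\gamma)>\frac12$. The pairs then also satisfy (4.4), and give $Y$ the same distribution as $(f_0,g_0)$ does.*

*(ii) Here $a=\alpha$. We assume that $g_0$ is constant near $t$. The distribution of $\epsilon$ is arbitrary.*

Suppose that (4.1), (4.2) and (4.9) hold, that $\gamma>0$, and that $\max(\alpha-1,\gamma)>\frac12$. Then Theorems 4.1 and 4.3(i) show that (1.2) is the minimax rate over $\mathcal F_\gamma$ for all large $C$. Indeed, we may take $\epsilon$ symmetric gamma of order $\gamma$, and take $f_0$ and $g_0$ to be the standard normal density and distribution function. If $g_0(t)=\mu_0(t)$, we add to $g_0$ a small smooth bump away from $t$.

A normal $\epsilon$ satisfies the conditions of case (i) for every $\gamma$, and so permits no improvement on $r_n(\alpha)$. Case (ii) shows that (4.4) cannot simply be dropped.

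**Corollary 4.1.** *Assume (4.2), (4.9), (4.10) and $g_0'\ge C_0^{-1}$ on $I$. Suppose that $(f_0,g_0)$, with some nondegenerate $\epsilon$, belongs to $\mathcal F_\gamma$. Then there is a $c>0$ such that, for large $n$, every estimator of $\mu(t)$ of the form $\sum_i\Omega_i(W_1,\dots,W_n)Y_i$ has maximal mean squared error at least $c\,r_n(\alpha)^2$ over $\mathcal F_\gamma$.*

### 4.3 Detailed results in the classical case

When $f_{U^F}=f_U$ we have $\beta=\alpha$. Under the conditions above there are then four regimes.

- If $\alpha\le\gamma+1$, the optimal rate is $n^{-(k+\alpha)/(2k+2\alpha+1)}$. This is the ordinary rate for a regression curve with $k+\alpha$ derivatives.
- If $\gamma+1<\alpha<\gamma+\frac32$, it improves to $n^{-(k+\alpha)/(2k+2\gamma+3)}$.
- If $\alpha=\gamma+\frac32$, it is $(n^{-1}\log n)^{1/2}$.
- If $\alpha>\gamma+\frac32$, it is $n^{-1/2}$.

Thus linear smoothing is rate-optimal exactly when $\alpha\le\gamma+1$. Table 1 gives two examples with equal errors and two with unequal errors.

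*Table 1: Rates when $\epsilon$ is Laplace and the measurement errors are symmetric gamma.*

| $\alpha$ | $\beta$ | $k$ | Best linear estimator | Minimax rate |
|---|---|---|---|---|
| 2 | 2 | 4 | $n^{-6/13}$ | $n^{-6/13}$ |
| 4 | 4 | 6 | $n^{-10/21}$ | $n^{-1/2}$ |
| 8 | 4 | 10 | $n^{-14/37}$ | $n^{-1/2}$ |
| 8 | 2 | 10 | $n^{-12/37}$ | $n^{-4/9}$ |

**Remark 4.1.** (*Relation to earlier lower bounds*). Theorem 4.3 of Carroll, Delaigle and Hall (2009) rules out the parametric rate when $\beta<\alpha+\frac12$. There is no conflict with Theorem 4.1, because their class restricts the distribution of $Y$ given $X$ only through its first two moments. In their lower bound $k$ counts derivatives of $\mu$, whereas under our conditions $\mu$ has smoothness $k+\beta$.

**Remark 4.2.** (*Scope*). Our upper bounds do not cover normal training errors, and we do not claim that $k\ge\alpha+2$ is the weakest possible condition. The estimators use $k$, $C$ and $I$, and are designed to establish rates. We have not studied their finite-sample performance.

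## Appendix: Proofs

We write $\lesssim$ for inequality up to a constant factor. In Sections A.1–A.3 the constants are nonrandom, and do not depend on $n$, $\gamma$, $t\in J$ or the member of $\mathcal F_\gamma$.

We use the Stein–Weiss interpolation theorem (Bergh and Löfström, 1976, Section 5.4) in the following form. If a linear map has norm at most $B$ from $L_2(w_j)$ to $L_2(\tilde w_j)$ for $j=0,1$, then it has norm at most $B$ from $L_2(w_0^{1-\lambda}w_1^\lambda)$ to $L_2(\tilde w_0^{1-\lambda}\tilde w_1^\lambda)$ for $0\le\lambda\le1$. Through the Fourier transform, this covers the spaces $H^r$.

### A.1 Preliminary bounds

By (4.1), Plancherel's theorem and the Cauchy–Schwarz inequality, $\|Du\|_0\lesssim\|u\|_\alpha$ and $\|Du\|_\infty\lesssim\|u\|_{\alpha+1}$. For $u\in H^{\alpha+1}$, (2.2) follows from Fubini's theorem. Since $f_W\le C$ and $E(Y^2\mid X,U)\lesssim1$,
$$E|Y^jDu(W)|^2\lesssim\|u\|_\alpha^2,\qquad j=0,1.\tag{A.1}$$

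**Lemma A.1.** *Assume (4.2).*

*(a) Outside any neighbourhood of 0, $f_{U^F}$ is infinitely differentiable, and it and all its derivatives decrease faster than any power.*

*(b) If $p,\dots,p^{(k)}$ are bounded and continuous, then $|\int p\,(\psi_t-\psi_{t,h})|\lesssim\|p^{(k)}\|_\infty h^{k+\beta}$ for $0<h\le1$.*

*Proof.* For each $N\ge1$, the Fourier transform of $x^Nf_{U^F}(x)$ is $O(\langle s\rangle^{-\beta-N})$. This function therefore has bounded continuous derivatives of orders $0,\dots,N-1$, which gives (a).

For (b), we have in $L_1$
$$f_{U^F}-K_h*f_{U^F}=\sum_{b=h,\,h/2,\,h/4,\dots}(K_{b/2}-K_b)*f_{U^F}.$$
The summand equals $\Gamma_b^{(k)}$, where
$$\Gamma_b^{\rm Ft}(s)=(-is)^{-k}\{K^{\rm Ft}(bs/2)-K^{\rm Ft}(bs)\}f_{U^F}^{\rm Ft}(s).$$
The function $s\mapsto b^{-k-\beta}\Gamma_b^{\rm Ft}(s/b)$ is supported in $\frac12\le|s|\le2$. By (4.2), it and its first two derivatives are bounded uniformly in $b$. Hence $\int|\Gamma_b|\lesssim b^{k+\beta}$. Integrating by parts $k$ times and summing over $b$ proves (b). ∎

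Let $h=h_a$, with $1\le a\le\alpha$. Since $\psi_{t,h}^{\rm Ft}$ vanishes for $|s|>1/h$, condition (4.2) gives the first of the bounds
$$n^{-1}\|\psi_{t,h}\|_a^2\lesssim r_n(a)^2,\qquad h^{2k+2\beta}\lesssim r_n(a)^2,\qquad n^{-1}\lesssim r_n(a)^2.\tag{A.2}$$
The second and third follow on restricting the integral in (2.1) to $[1/(2h),1/h]$ and to $[0,1]$, respectively.

### A.2 The pilot estimators

Put $\Delta=\hat g-g$ and $Q=\|\Delta\|_{L_\infty(I)}\|\Delta\|_{H^1(I)}$. Let $E_1$ denote expectation given the first part of the sample, and $E_2$ expectation given the first two parts. The next two lemmas do not use (4.6).

**Lemma A.2.** $EQ^2\lesssim n^{-1}$.

*Proof.* Write $b=h_\alpha$, and let $\|\cdot\|$ be the norm of $L_2(I)$. All moments of $K$ of positive order vanish, so $\|E\hat p_j-p_j\|\lesssim b^k$. The terms averaged in $\hat p_j$ have norm $\lesssim|Y_i|^jb^{-\alpha-1/2}$. Independent, identically distributed centred elements $\xi_i$ of a Hilbert space satisfy $E\|\sum_{i\le N}\xi_i\|^4\le3N^2E\|\xi_1\|^4$. Therefore
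$$E\|\hat p_j-p_j\|^4\lesssim b^{4k}+n^{-2}b^{-4\alpha-2}\lesssim b^{4k}.$$

For every $G\in\mathcal G$, the norms $\|\hat p_1-G\hat p_0\|$ and $\|(g-G)f_X\|$ differ by at most $\|\hat p_1-p_1\|+C\|\hat p_0-p_0\|$. Comparing $\hat g$ with the member of $\mathcal G_n$ nearest to $g$, and using $f_X\ge C^{-1}$ on $I$, we obtain
$$\|\Delta\|\lesssim n^{-1}+\|\hat p_0-p_0\|+\|\hat p_1-p_1\|.$$
Thus $E\|\Delta\|^4\lesssim b^{4k}$.

Since $\|\Delta\|_{H^{k+1}(I)}\lesssim1$, the Gagliardo–Nirenberg inequalities on $I$ give
$$\|\Delta\|_{H^1(I)}\lesssim\|\Delta\|^{k/(k+1)},\qquad\|\Delta\|_{L_\infty(I)}^2\lesssim\|\Delta\|\,\|\Delta\|_{H^1(I)}.$$
So $Q^2\lesssim\|\Delta\|^{(4k+1)/(k+1)}$. The exponent is less than 4, and Jensen's inequality yields
$$EQ^2\lesssim b^{k(4k+1)/(k+1)}\le b^{4k-3}\le b^{2k+2\alpha+1}=n^{-1}.$$
The last inequality uses $k\ge\alpha+2$. ∎

**Lemma A.3.** $E_1|\hat\phi(s)-\phi(s)|^2\lesssim(n^{-1}+Q^2)\langle s\rangle^{2\alpha+2}$ *for all* $s$.

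*Proof.* Let $e_0=\int\omega f_X$ and $e_1=\int\omega\Delta f_X$. By (2.2),
$$N(s):=E_1\hat N(s)=\phi(s)\int\omega f_Xe^{-is\Delta}=\phi(s)\{e_0-ise_1+e_2(s)\},$$
where $|e_2(s)|\le\frac12s^2\int\omega f_X\Delta^2\lesssim s^2Q$.

We have $\|\omega e^{-is\hat g}\|_r\lesssim\langle s\rangle^r$ for $r=0$ and $r=k$, and hence, by Hölder's inequality, for $r=\alpha$. So (A.1) gives $E_1|\hat N(s)-N(s)|^2\lesssim n^{-1}\langle s\rangle^{2\alpha}$. It also gives $E_1(\hat e_l-e_l)^2\lesssim n^{-1}$ for $l=0,1$. The truncation in $\hat e_0$ can only reduce the error, because $e_0\ge C^{-1}\int\omega$. Finally,
$$\hat\phi-\phi=\frac{\hat N-N+\phi\{(e_0-\hat e_0)-is(e_1-\hat e_1)+e_2\}}{\hat e_0-is\hat e_1},$$
and the denominator has modulus at least $C^{-1}\int\omega$. The lemma follows, since $s^4\le\langle s\rangle^{2\alpha+2}$. ∎

### A.3 Proof of Theorem 4.1

We first prove (4.7), for $\gamma+1<\alpha$ and real $\psi\in H^{k+1}$.

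*Step 1: deterministic bounds.* The derivatives of $\hat g$ and $\hat g^{-1}$ of orders $1,\dots,k+1$ are uniformly bounded. By the chain rule and a change of variable, the linear maps $\psi\mapsto B_{jl}$ are bounded from $H^{r+1}$ to $H^r$ for $r=0$ and $r=k$. By interpolation,
$$\|B_{jl}\|_\gamma\lesssim\|\psi\|_{\gamma+1}.\tag{A.3}$$
Moreover,
$$|\hat\Psi(s)|\le2C\langle s\rangle^\gamma,\qquad|\hat\Psi(s)\phi(s)-1|\le2C\langle s\rangle^\gamma|\hat\phi(s)-\phi(s)|.\tag{A.4}$$
Both bounds are immediate when the indicator in (3.1) equals 1. When it equals 0, (4.6) shows that the right-hand side of the second bound is at least 1.

*Step 2: variance.* The $u_l$ are bounded in $H^{k+1}$, so $\|Du_l\|_\infty\lesssim1$. Since $Y$ has a bounded density, (A.3) and (A.4) give
$$E_2(\hat A_j-E_2\hat A_j)^2\lesssim n^{-1}\sum_l\|\hat DB_{jl}\|_0^2\lesssim n^{-1}\|\psi\|_{\gamma+1}^2.$$

*Step 3: effect of estimating $\phi$.* Let $q_l=(u_lf_X/g')\circ(g|_I)^{-1}$ on $g(I)$, and $q_l=0$ elsewhere. By (4.3) and (4.4), $\|q_l\|_k\lesssim1$. Put
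$$\bar A_j=\sum_l\int u_l\,(B_{jl}\circ g)\,f_X=\sum_l\int q_lB_{jl}.$$
By (2.2) and the independence of $\epsilon$ and $X$, we have $E_2\{Du_l(W)e^{isY}\}=q_l^{\rm Ft}(s)\phi(s)$. Hence
$$E_2\hat A_j-\bar A_j=\sum_l\frac1{2\pi}\int q_l^{\rm Ft}(s)B_{jl}^{\rm Ft}(-s)\{\hat\Psi(s)\phi(s)-1\}\,ds.$$
The functions $q_l$ and $B_{jl}$ depend only on the first part of the sample. By (A.4), the Cauchy–Schwarz inequality and Lemma A.3,
$$E_1(E_2\hat A_j-\bar A_j)^2\lesssim\sum_l\|B_{jl}\|_\gamma^2\int|q_l^{\rm Ft}|^2E_1|\hat\phi-\phi|^2\lesssim\|\psi\|_{\gamma+1}^2(n^{-1}+Q^2)\sum_l\|q_l\|_{\alpha+1}^2.$$
The last sum is bounded because $\alpha+1\le k$. By Lemma A.2, the expectation is $\lesssim n^{-1}\|\psi\|_{\gamma+1}^2$.

*Step 4: effect of estimating $g$.* Since $\zeta\circ g=1$,
$$A_j-\bar A_j=\int\omega g^jf_X\{F(\hat g)-F(g)-F'(g)\Delta\}\,dx=\int_0^1(1-\lambda)\int\omega g^jf_X\Delta^2F''(g_\lambda)\,dx\,d\lambda,$$
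where $g_\lambda=g+\lambda\Delta$. Both $g$ and $\hat g$ have slope at least $C^{-1}$ on $I$, and hence so does $g_\lambda$. Integrating by parts, the inner integral equals
$$-\int(\omega g^jf_X\Delta^2/g_\lambda')'\,F'(g_\lambda)\,dx.$$
The first factor has $L_2(I)$ norm $\lesssim Q$, and the second has $L_2(I)$ norm $\lesssim\|\psi\|_1$. By Lemma A.2, $E(A_j-\bar A_j)^2\lesssim n^{-1}\|\psi\|_1^2$. Steps 2–4 prove (4.7).

*Step 5: conclusion.* Suppose that $\gamma+1<\alpha$, so that $a=\gamma+1$. By Lemma A.1(a), $(1-\omega)\psi_t$ is bounded in $H^{\alpha+1}$, uniformly in $t\in J$. The second term of $\hat\theta_j$ in (2.6) is therefore unbiased for $\theta_j-A_j(\psi_t)$, with variance $\lesssim n^{-1}$. Lemma A.1(b) with $p=\omega g^jf_X$, together with (4.7) and (A.2), gives
$$E(\hat\theta_j-\theta_j)^2\lesssim n^{-1}+h^{2k+2\beta}+n^{-1}\|\psi_{t,h}\|_a^2\lesssim r_n(a)^2.$$

If $\gamma+1\ge\alpha$, the same bound holds for $\tilde\theta_j$ with $a=\alpha$. This follows from (A.1), (A.2) and Lemma A.1(b) with $p=g^jf_X$, and does not use (4.6).

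Finally, $\theta_0=f_T\ge C^{-1}$ on $J$ and $|\mu|\le C$. Therefore
$$|\hat\mu-\mu|\le C|\hat\theta_1-\theta_1|+C^2|\hat\theta_0-\theta_0|,$$
and likewise for $\tilde\mu$. ∎

### A.4 Proof of Theorem 4.2

By Lemmas A.2 and A.3,
$$\hat\phi(s_n)-\phi(s_n)=O_P(n^{-1/2}s_n^{\alpha+1})=O_P(s_n^{-\alpha-1}).$$
In case (ii), with probability tending to 1 we have $|\hat\phi(s_n)|\le2C\langle s_n\rangle^{1-\alpha}$, and so $\hat\gamma\ge\alpha-1$. Then $\hat\mu^*$ is $\tilde\mu$ computed from half of the data, and Step 5 above applies. This also covers case (i) when $\gamma\ge\alpha-1$.

In case (i) with $\gamma<\alpha-1$, we have $|\hat\phi(s_n)/\phi(s_n)-1|\le\frac12$ with probability tending to 1. On this event,
$$\gamma\le\hat\gamma\le\gamma+\log(4C^2)/\log\langle s_n\rangle.$$
The model then belongs to $\mathcal F_{\hat\gamma}$, and Theorem 4.1 applies conditionally on the first half of the data. If $a\le a'\le a+O(1/\log n)$, then $h_{a'}\ge h_a$ and $\langle s\rangle^{a'-a}$ is bounded on $[0,n]$, so $r_n(a')\lesssim r_n(a)$. Halving $n$ changes $r_n$ only by a bounded factor. ∎

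### A.5 Proof of Theorem 4.3

Put $h=h_a$, $m=a-1\in[0,k]$ and $\psi=\psi_t$. Let $q=f_0\{g_0-\mu_0(t)\}$, so that $\int q\psi=0$. Choose a compact interval $I_1\subset I$, with $t$ in its interior, on which $f_0$ and $g_0$ are infinitely differentiable and $q$ does not vanish. In case (ii), choose it so that $g_0$ is constant there. Let $\kappa$ be infinitely differentiable, supported in the interior of $I_1$ and equal to 1 near $t$. Constants below do not depend on $n$, or on the small number $\delta>0$.

*Step 1: the perturbation.* Let $\Lambda=\kappa\psi'$, in the sense of distributions. By Lemma A.1(a), $\psi'-\Lambda$ is a Schwartz function. By (4.9), $|\Lambda^{\rm Ft}(s)|\gtrsim|s|^{1-\beta}$ for large $|s|$. Hence, for large $n$,
$$V:=\frac1{2\pi}\int_{|s|\le1/h}|\Lambda^{\rm Ft}(s)|^2\langle s\rangle^{2m}\,ds\gtrsim n\,r_n(a)^2.$$
Define the smooth real function $v$ by
$$v^{\rm Ft}(s)=\delta(nV)^{-1/2}\Lambda^{\rm Ft}(s)\langle s\rangle^{2m}\,1\{|s|\le1/h\}.$$
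By Parseval's identity,
$$\|v\|_{-m}^2=\delta^2/n,\qquad-\int\psi\,(\kappa v)'=\delta(V/n)^{1/2}\gtrsim\delta\,r_n(a).\tag{A.5}$$
Since $n^{-1/2}=h^{k+m+3/2}$, the Cauchy–Schwarz inequality gives
$$\|v^{(j)}\|_\infty\lesssim\|v\|_{-m}\,h^{-j-m-1/2}=\delta h^{k+1-j},\qquad0\le j\le k+1.\tag{A.6}$$

*Step 2: the alternative in case (i).* We move the covariate and leave the response where it is. Let $\eta=\kappa v/q$ on $I_1$, and $\eta=0$ elsewhere. Then $\eta$ also satisfies the bounds (A.6). For small $\delta$, the map $x\mapsto x+\eta(x)$ is a diffeomorphism which preserves $I_1$. Call its inverse $\xi$, and put
$$f_n=\{f_0/(1+\eta')\}\circ\xi,\qquad g_n=g_0\circ\xi.$$
If $X_0$ has density $f_0$, then $X=X_0+\eta(X_0)$ has density $f_n$, and $g_n(X)=g_0(X_0)$. So the distribution of $Y$ is unchanged.

By (A.6), $f_n-f_0$ and its first $k$ derivatives are uniformly $O(\delta)$. So are $g_n-g_0$ and its first $k+1$ derivatives, and the change in $f_T$. Since $C_0<C$, conditions (4.3) and (4.4) hold for small $\delta$.

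*Step 3: separation.* Let $\mu_n$ and $f_{T,n}$ correspond to $(f_n,g_n)$, and put $q_n=\{q/(1+\eta')\}\circ\xi$. Then
$$f_{T,n}(t)\{\mu_n(t)-\mu_0(t)\}=\int\psi\,(q_n-q).$$
Using $\xi(y)=y-\eta(y)+O(\|\eta\|_\infty\|\eta'\|_\infty)$ and Taylor expansion, we obtain
$$\|q_n-q+(q\eta)'\|_\infty\lesssim\|\eta\|_\infty^2+\|\eta'\|_\infty^2+\|\eta\|_\infty\|\eta''\|_\infty\lesssim h^{2k}.$$
Now $q\eta=\kappa v$, $\int|\psi|=1$ and $f_{T,n}\le C$. Also $h^{2k}=o(n^{-1/2})$, because $k>a+\frac12$. Thus (A.5) gives, for fixed $\delta$ and large $n$,
$$|\mu_n(t)-\mu_0(t)|\gtrsim\delta\,r_n(a).\tag{A.7}$$

*Step 4: a Fourier bound.* Let $M=\max(\alpha-1,\gamma)>\frac12$, and put $R=\max(\langle s\rangle,\langle\tau\rangle)$ and $S=\min(\langle s\rangle,\langle\tau\rangle)$. Let $\kappa_1=\kappa f_0/q$, so that $f_0\eta=\kappa_1v$. Holding $\eta$ fixed, define for $0\le\lambda\le1$ the linear operator
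$$G_\lambda u(s,\tau)=\int\kappa_1(x)u(x)e^{i\Phi(x)}\,dx,\qquad\Phi(x)=s\{x+\lambda\eta(x)\}+\tau g_0(x).$$
We claim that
$$\iint R^{-2r}S^{-2M}|G_\lambda u|^2\,ds\,d\tau\lesssim\|u\|_{-r}^2,\qquad0\le r\le k.\tag{A.8}$$

Both $x+\lambda\eta(x)$ and $g_0(x)$ have slopes bounded away from zero on $I_1$. A change of variable and Plancherel's theorem therefore give
$$\sup_s\int|G_\lambda u|^2\,d\tau+\sup_\tau\int|G_\lambda u|^2\,ds\lesssim\|u\|_0^2.$$
Since $S^{-2M}\le\langle s\rangle^{-2M}+\langle\tau\rangle^{-2M}$ and $2M>1$, this proves (A.8) for $r=0$. The argument remains valid if $\kappa_1$ is replaced by any bounded function supported in $I_1$.

For $r=k$, write $u=(1+d/dx)^k\tilde u$, where $\|\tilde u\|_0=\|u\|_{-k}$. We have
$$(1-d/dx)^k(\kappa_1e^{i\Phi})=e^{i\Phi}\sum_{j+l\le k}s^j\tau^l\kappa_{jl},$$
where the functions $\kappa_{jl}$ do not depend on $(s,\tau)$, are uniformly bounded, and are supported in $I_1$. As $|s^j\tau^l|\le R^k$, integration by parts reduces this case to $r=0$. Interpolation now gives (A.8).

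*Step 5: distance between the models.* Let $P_0$ and $P_n$ be the two distributions of $(W,Y)$. Take an infinitely differentiable $\rho\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\rho(\cdot-j)=1$. Let $L=1+\sup_{x\in I_1}\{|x|+|g_0(x)|\}$, and put
$$f_{U,j}=\rho(\cdot-j)f_U,\qquad b_j=\sup_s\langle s\rangle^\alpha|f_{U,j}^{\rm Ft}(s)|,\qquad\ell_j=\inf_{|u-j|\le2L}f_U(u).$$
Define $f_{\epsilon,l}$, $b_l'$ and $\ell_l'$ in the same way from $f_\epsilon$ and $\gamma$.

Each $b_j$ is finite, because $f_{U,j}^{\rm Ft}$ is the convolution of $f_U^{\rm Ft}$ with a Schwartz function. For large $|j|$, integration by parts gives
$$b_j\lesssim\max_{N\le\lceil\alpha\rceil}\ \sup_{|u-j|\le1}|f_U^{(N)}(u)|.$$
The same reasoning applies to $b_l'$. By (4.8),
$$\sum_jb_j^2/\ell_j<\infty,\qquad\sum_lb_l'^2/\ell_l'<\infty.\tag{A.9}$$

The density of $P_n-P_0$ is $\sum_{j,l}d_{jl}$, where
$$d_{jl}(w,y)=\int_{I_1}f_0(x)\big[f_{U,j}\{w-x-\eta(x)\}-f_{U,j}(w-x)\big]f_{\epsilon,l}\{y-g_0(x)\}\,dx.$$
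The function $d_{jl}$ vanishes outside the square $|w-j|\le L$, $|y-l|\le L$. On that square the density of $P_0$ is at least $\ell_j\ell_l'\int_{I_1}f_0$. Each point lies in a bounded number of the squares, so
$$\chi^2(P_n,P_0)\lesssim\sum_{j,l}(\ell_j\ell_l')^{-1}\iint d_{jl}^2.$$

Since $e^{is\eta}-1=is\eta\int_0^1e^{is\lambda\eta}\,d\lambda$,
$$d_{jl}^{\rm Ft}(s,\tau)=is\,f_{U,j}^{\rm Ft}(s)f_{\epsilon,l}^{\rm Ft}(\tau)\int_0^1G_\lambda v(s,\tau)\,d\lambda.$$
Because $m=\min(\alpha-1,\gamma)$, we have $\langle s\rangle^{1-\alpha}\langle\tau\rangle^{-\gamma}\le R^{-m}S^{-M}$. Plancherel's theorem and (A.8) with $r=m$ therefore give $\iint d_{jl}^2\lesssim b_j^2b_l'^2\|v\|_{-m}^2$. By (A.5) and (A.9),
$$\chi^2(P_n,P_0)\lesssim\delta^2/n.\tag{A.10}$$

The $\chi^2$ distance between the distributions of the two samples is $\{1+\chi^2(P_n,P_0)\}^n-1$. For small $\delta$ this is at most 1, so their total variation distance is at most $\frac12$. Every test between them then errs with probability at least $\frac14$ under one of the two. Together with (A.7), this proves (4.11) in case (i).

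*Step 6: case (ii).* Now $m=\alpha-1$. Take $g_n=g_0$ and $f_n=f_0-(\kappa v)'$. By (A.6), for small $\delta$ the function $f_n$ is a density and (4.3) holds. As $g_0$ is constant on $I_1$,
$$f_{T,n}(t)\{\mu_n(t)-\mu_0(t)\}=-\{g_0(t)-\mu_0(t)\}\int\psi\,(\kappa v)',$$
and (A.7) follows from (A.5).

Let $\nu$ be the distribution of $g_0(t)+\epsilon$. Then
$$P_n-P_0=\sum_jd_j(w)\,dw\,\nu(dy),\qquad P_0\ge p_*(w)\,dw\,\nu(dy),$$
where $d_j=-(\kappa v)'*f_{U,j}$ and $p_*(w)=\int_{I_1}f_0(x)f_U(w-x)\,dx$. The function $d_j$ is supported in $|w-j|\le L$, where $p_*\gtrsim\ell_j$. Multiplication by $\kappa$ is bounded on $H^{-m}$, so
$$\|d_j\|_0\le b_j\|\kappa v\|_{-m}\lesssim b_j\|v\|_{-m}.$$
Hence $\chi^2(P_n,P_0)\le\int(\sum_jd_j)^2/p_*\lesssim\delta^2/n$, and we conclude as in Step 5. ∎

### A.6 Proof of Corollary 4.1

Conditioning on the $(X_i,U_i)$s shows that the mean squared error is
$$E\Big\{\sum_i\Omega_ig(X_i)-\mu(t)\Big\}^2+\operatorname{var}(\epsilon)\,E\sum_i\Omega_i^2.$$
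It is therefore unchanged if $\epsilon$ is replaced by a centred normal variable with the same variance. Apply Theorem 4.3(i) to that normal variable, with $\alpha$ in place of $\gamma$. The mean squared error is then at least $c\,r_n(\alpha)^2$ at one of $(f_0,g_0)$ and $(f_n,g_n)$. By Step 2 of Section A.5, both pairs give $g(X)$ the same distribution. With the original $\epsilon$, both therefore belong to $\mathcal F_\gamma$. ∎
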